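# Signal and Noise Power of Sparse PCA in Subgraph Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse principal component analysis (sparse PCA) of a graph's residuals matrix can expose subgraphs that the leading eigenvectors miss. The method is a semidefinite program with an $L_1$ penalty $\lambda$, and we ask how much it gains, and at which penalty. For Erdős–Rényi backgrounds whose average degree $d$ lies between $\log N$ and a small power of $N$, we compute its optimal value to leading order, both for noise alone and with an arbitrary small subgraph embedded. In units of $\sqrt d$, the noise power is a staircase in $\log\lambda$, with steps $1/2,\ 1,\ (1+\sqrt7)/3,\ \sqrt2,\ldots$ given by nodes of quadrature rules. The signal power is the value of a smaller program involving only the subgraph. The resulting threshold for clusters oscillates with $\lambda$. Unless $\lambda$ has the order of an integer power of $1/d$, it improves on the spectral threshold by a factor less than $3.04$. At $\lambda=1/d,1/d^2,\ldots$, and asymptotically nowhere else, the threshold for cliques falls to zero. At $\lambda=1/d$, a clique on $N_S$ vertices raises the value from $\sqrt d$ to $\sqrt{d+N_S^2}$, and the solution identifies almost all of its vertices, however small the constant $N_S/\sqrt d$ may be.

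**Index Terms**—Subgraph detection, residuals analysis, sparse principal component analysis, semidefinite programming, orthogonal polynomials.

## I. Introduction

Many tasks in network analysis amount to finding a few vertices whose connections are not explained by a background model. Miller, Beard, Wolfe, and Bliss [1] treat this as a signal detection problem for the residuals matrix, the adjacency matrix minus its expectation. For eigenvector methods, they measure signal and noise power by spectral norms.

The most sensitive algorithm in their experiments, however, is the semidefinite relaxation of sparse PCA [2], [3], which subtracts an entrywise $L_1$ penalty from the spectral objective. Its advantage is shown by simulation, and it comes with neither power metrics of its own nor a rule for setting the penalty.

We supply both for sparse Erdős–Rényi backgrounds. The penalty limits the graph distance over which a solution can afford to correlate vertices. Each additional hop costs a factor $\sqrt d$, so the noise power rises in steps as the penalty falls. An embedded subgraph also gains power in steps, by spreading into its background neighborhood. The two sequences of steps are out of phase, and performance therefore depends on the penalty in a strongly non-monotone way.

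Section II fixes the model, and Section III reviews earlier results. Section IV determines the noise and signal power. Section V converts these into detection and identification thresholds, and Section VI lists what remains open. Proofs are in the appendices.

## II. Problem Model

### A. Definitions and Notation

The background is a loopless Erdős–Rényi graph with $N$ vertices, edge probability $p$, and adjacency matrix $A$. Put $d=Np$. Under $\mathcal H_0$ we observe this graph. Under $\mathcal H_1$ we observe its union with a signal graph $G_S$, chosen independently of it, on a set $V_S$ of $N_S$ vertices. The signal has adjacency matrix $A_S$. The residuals matrix $B$ is the observed adjacency matrix minus $\mathbb E[A]$. We write
$$W=(A-\mathbb E[A])/\sqrt d,\qquad \Theta=A_S/\sqrt d .$$

For matrices, $\|X\|$ is the spectral norm, $|X|_1$ and $|X|_\infty$ are the sum and the maximum of the absolute entries, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Limits are taken in probability as $N\to\infty$.

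Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the Chebyshev polynomials given by $U_{-1}=0$, $U_0=1$, and $U_{j+1}=xU_j-U_{j-1}$. They satisfy $U_j(2\cos\alpha)=\sin((j+1)\alpha)/\sin\alpha$.

### B. The Sparse PCA Detection Problem

We study the normalized value of the program in [1, Sec. V-C]:
$$\phi=\frac1{\sqrt d}\max\big\{\langle B,X\rangle-\lambda|X|_1:\ X\succeq0,\ \operatorname{tr}X=1\big\}.\tag{1}$$
Except in Theorem 2, we assume for some fixed integer $R\ge1$ that
$$\frac d{\log N}\to\infty,\qquad N_S^2d^{4R}=o(N),\qquad \|A_S\|=O(\sqrt d),\qquad d^{(1-R)/2}\le\lambda\le1,\tag{2}$$
reading $N_S=1$ under $\mathcal H_0$. If $d=N^{o(1)}$ and $N_S\le N^{0.49}$, every $R$ is allowed. Penalties above 1 are of no use, because a diagonal $X$ is then optimal.

The penalty enters through the weights
$$w_j=\lambda d^{(j-1)/2},\qquad j\ge0.$$
We say that $\lambda$ has *type* $(r,c)$ if $w_r\to c\in[0,\infty)$ and $w_{r+1}\to\infty$. Type $(r,0)$ means $d^{-r/2}\ll\lambda\ll d^{-(r-1)/2}$, while $c>0$ means $\lambda\sim c\,d^{-(r-1)/2}$. Every sequence allowed by (2) has a subsequence of some type with $1\le r\le R$, so we assume that $\lambda$ has a type.

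The program *separates* the hypotheses if, under $\mathcal H_1$, $\phi$ exceeds its null limit by a positive constant with probability tending to one. Thresholding $\phi$ then gives vanishing error probabilities. For comparison, the null limit at $\lambda=0$ is 2, and the familiar spectral transition occurs at $\|A_S\|=\sqrt d$ (see [4]).

## III. Related Work

Sparse PCA was applied to graph residuals in [2] and [1]. Later studies of this framework examine its eigenvector $L_1$ and chi-squared statistics [5], [6]. In spiked covariance models, the relaxation is analyzed at the level of rates in [7]–[9], and we follow Berthet and Rigollet [8] in using its value as a test statistic.

The closest results for graphs concern other semidefinite programs. Hajek, Wu, and Xu [10] study recovery of a hidden community using nonnegative matrices with a prescribed entry sum. In their Gaussian model, the noise terms in the necessary and sufficient conditions are $\frac12\sqrt N$ and $2\sqrt N$. The same two constants are the bottom and the top of our staircase. For large constant degree, Montanari and Sen [11] obtain $2\sqrt d$ per vertex for the program with unit diagonal. Banks, Kleinberg, and Moore [12] and Banks and Trevisan [13] obtain $\frac12\sqrt d$ for the vector chromatic number, and our first step is the counterpart of their result. We know of no earlier determination of the other steps, or of the value of (1) with a signal present.

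Several of our tools are borrowed. Reducing a semidefinite program on a random graph to a question about nonnegative polynomials is the method of [12], [14]. The connection between non-backtracking walks and Chebyshev polynomials is standard [15], and the identity behind Lemma 1 is a form of the weighted Ihara–Bass formula (see [16]). Reduction to a tridiagonal matrix by means of spheres is used in [17]. The unpenalized case of problem (3) below goes back to Chebyshev [18, Sec. 7.72].

## IV. Power Metrics

### A. Noise Power

A feasible $X$ induces a probability distribution on the spectrum of $W$. The matrix $U_j(W)$ essentially has entries $d^{-j/2}$ on pairs of vertices at distance $j$, so giving this distribution a unit of $j$th Chebyshev coefficient costs $w_j$. At type $(r,c)$, the coefficients below $r$ are free and those above $r$ are unaffordable. This suggests the definition
$$\nu_r(c)=\max\Big\{f_1-c|f_r|:\ f=\sum_{j=0}^rf_jU_j\ge0\text{ on }[-2,2],\ f_0=1\Big\}.\tag{3}$$
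For $m\ge0$, let $t_{2m}=2\cos\frac{\pi}{m+2}$, and let $t_{2m+1}$ be the largest zero of $(m+2)U_{m+2}+(m+3)U_{m+1}$. Thus
$$t_0=0,\quad t_1=\tfrac12,\quad t_2=1,\quad t_3=\tfrac{1+\sqrt7}3,\quad t_4=\sqrt2,\quad\ldots,\quad t_r\to2.$$

**Theorem 1.** *Under $\mathcal H_0$, if $\lambda$ has type $(r,c)$, then $\phi\to\nu_r(c)$. Moreover,*
$$t_{r-1}\le\nu_r(c)\le\nu_r(0)=t_r,$$
*and $\nu_{2m+1}(c)=t_{2m}$ if and only if $c\ge1$.*

In denser backgrounds the same steps appear, but the staircase is cut off at $\lambda=\sqrt p$.

**Theorem 2.** *Let $d=N^\delta$ and $\lambda=d^{(1-s)/2}$, with $0<\delta<1$ and $s>1$ fixed. Under $\mathcal H_0$, we have $\phi\to t_{\lfloor s\rfloor}$ if $s<1/\delta$ and $s$ is not an integer, and $\phi\to2$ if $s>1/\delta$.*

Appendices A and B prove both theorems.

### B. Signal Power

Put $L=\lfloor r/2\rfloor$. Attach to each signal vertex a path of $L$ edges, whose $j$th vertex stands for the roughly $d^j$ background vertices at distance $j$. A matrix $Y$ on this enlarged graph has $N_S\times N_S$ blocks $Y_{ij}$, $0\le i,j\le L$. Define
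$$\mathcal C(Y)=\langle\Theta,Y_{00}\rangle+2\sum_{j<L}\operatorname{tr}Y_{j,j+1}-\sum_{i,j\le L}w_{i+j}|Y_{ij}|_1,\tag{4}$$
and let the *signal power* $\sigma$ be the maximum of $\mathcal C(Y)$ over $Y\succeq0$ with $\operatorname{tr}Y=1$. It depends only on $G_S$, $d$, and $\lambda$.

**Theorem 3.** *Under $\mathcal H_1$, for any signal graphs satisfying (2) and any penalty of type $(r,c)$,*
$$\phi=\max\{\nu_r(c),\sigma\}+o(1).$$

Appendix C gives the proof. The program thus separates the hypotheses exactly when the signal power exceeds the noise power by a constant.

These conclusions and those of Section V also hold, under (2), if $B$ is replaced by the modularity matrix, which estimates $\mathbb E[A]$ from the observed degrees. Signal degrees are at most $\|A_S\|^2=O(d)$, so the replacement changes each entry of $B$ by $O(d/N)=o(\lambda)$. The normalized penalty term is bounded at the optimizers of both problems. Hence $\phi$ changes by $o(1)$, and each optimizer is nearly optimal for the other problem, which is all that the proofs use.

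## V. Detection and Identification

### A. Clusters

Let $v=\mathbf 1/\sqrt{N_S}$. We call $G_S$ a *cluster of strength* $\theta>0$ if
$$v^T\Theta v\to\theta\qquad\text{and}\qquad\Theta\preceq\theta vv^T+o(1)I.$$
Its *density* is $q=\lim\theta\sqrt d/N_S\in[0,1]$. Cliques on $(\theta+o(1))\sqrt d$ vertices are clusters of density 1. The Erdős–Rényi and balanced bipartite signals of [1] are also clusters when their expected degree is $\theta\sqrt d$, since $\|A_S-\mathbb E[A_S]\|=O(d^{1/4}+\sqrt{\log N})$ by [19].

A cluster has *depth* $m\ge0$ and *load* $b$ if
$$N_Sw_{2m}\to b\in[0,\infty),\qquad N_Sw_{2m+2}\to\infty.$$
After passing to a subsequence, either this holds for some $m$, or $N_Sw_0\to\infty$. Let $J_m$ be the adjacency matrix of the path on $\{0,\dots,m\}$, and let $\tau$ be the largest eigenvalue of
$$T=J_m+\theta e_0e_0^T-b\,e_me_m^T .$$

**Theorem 4.** *Write $\nu=\nu_r(c)$, and let $\widehat X$ be any optimizer of (1). For a cluster of depth $m$ and load $b$, we have $\phi\to\max\{\nu,\tau\}$. The program separates the hypotheses if and only if*
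$$\theta>\theta_*:=\frac{U_{m+1}(\nu)+bU_m(\nu)}{U_m(\nu)+bU_{m-1}(\nu)}.\tag{5}$$
*If $\theta>\theta_*$, the $N_S$ entries of largest magnitude in the principal eigenvector of $\widehat X$ include all but $o(N_S)$ signal vertices. If $\theta<\theta_*$, or if $N_Sw_0\to\infty$, then $\phi\to\nu$ and $N_S^{-1}\sum_{x,y\in V_S}\widehat X_{xy}\to0$.*

### B. Choice of Penalty

**Theorem 5.** *Consider a cluster of strength $\theta$ and density $q$.*

*(a) If $q>0$ and $\lambda\sim d^{-m}$ for an integer $m\ge1$, the program separates the hypotheses if and only if*
$$\theta>\frac{1-q}{2\cos(\pi/(m+2))}.$$
*For a clique and $\lambda\sim1/d$, we have $\phi\to\sqrt{1+\theta^2}$, against $\phi\to1$ under $\mathcal H_0$.*

*(b) Suppose that $q=0$, or $c=0$, or $r$ is even. At depth $m$, separation requires $\theta>1/g_m$, where*
$$g_m=t_{2m+1}+\frac{m+3}{m+2}<3.04 .$$
*This condition is also sufficient when $d^{-m-1/2}\ll\lambda\ll d^{1/2-m}/N_S$.*

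*(c) The penalties in (a) are the only types at which cliques of every strength are separated.*

Appendix D proves both theorems. The gains in (b) begin with $g_0=2$ and $g_1=(5+\sqrt7)/3$, and tend to 3. For a clique at $\lambda=1/d$, assumption (2) reads $\log N\ll d\ll N^{1/13}$.

**Table I.** Noise power and threshold on $\theta$, from Theorems 1, 4, and 5.

| Penalty | Noise power | Clique | Density $1/2$ |
|---|---|---|---|
| $d^{-1/2}\ll\lambda\ll1$ | 0.5 | 0.5 | 0.5 |
| $d^{-1}\ll\lambda\ll d^{-1/2}$ | 1 | 1 | 1 |
| $\lambda=d^{-1}$ | 1 | **0** | 0.5 |
| $d^{-3/2}\ll\lambda\ll d^{-1}$ | 1.215 | 0.392 | 0.392 |
| $d^{-2}\ll\lambda\ll d^{-3/2}$ | 1.414 | 0.707 | 0.707 |
| $\lambda=d^{-2}$ | 1.414 | **0** | 0.354 |

The first zero in Table I has a short explanation. At $\lambda=1/d$, the noise maximizes $f_1-|f_3|$, and $f(-1)=1-f_1+f_3\ge0$ caps this at 1. The noise has therefore not yet begun to climb to its next step. A clique, in contrast, can already afford to spread onto its neighbors. It does so through the matrix $\left[\begin{smallmatrix}\theta&1\\1&-\theta\end{smallmatrix}\right]$, whose top eigenvalue exceeds 1 for every $\theta>0$.

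The table also shows that the spectral norm does not measure signal power for this algorithm. At $\lambda=1/d$, a clique of norm $0.01\sqrt d$ is separated, while a balanced complete bipartite graph of norm $0.49\sqrt d$ is not.

## VI. Conclusion

Sparse PCA has exact power metrics in sparse Erdős–Rényi backgrounds. For clusters, a generic penalty gains at most a factor of about three over the spectral norm. Setting $\lambda=1/d$, which requires only the average degree, makes the gain unbounded as the cluster approaches a clique.

These thresholds describe the leading-order value of one program. They do not exclude tests based on its fluctuations, and they do not cover the statistic used in [1], the $L_1$ norm of the principal eigenvector of $\widehat X$. Nor are they limits for all algorithms: in backgrounds this sparse, a search for overlapping triangles also finds a clique. Bounded degrees, Chung–Lu backgrounds, and the window around $\lambda=\sqrt p$ are not treated here.

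## Appendix A: Polynomials of the Residuals Matrix

For $\log N\ll d=o(N)$ we use three known facts:

- All background degrees are $(1+o(1))d$, by the Chernoff bound.
- The empirical spectral distribution of $W$ converges to $\mu$.
- $\|W\|\le2+o(1)$ [16, Thm. 3.2 and the discussion following it].

Each estimate below holds with probability tending to one for fixed $j$. By a diagonal argument, we may work on events of probability tending to one on which all of them eventually hold. Subsequence arguments are then deterministic. We write $X\approx Y$ when $\|X-Y\|=o(1)$.

Let $Q_j(x,y)$ be the sum of $\prod_iW_{x_{i-1}x_i}$ over walks $x=x_0,\dots,x_j=y$ in the complete graph that are non-backtracking, meaning $x_{i-1}\ne x_{i+1}$. Let $D_j$ be the indicator matrix of pairs at background distance exactly $j$.

**Lemma 1.** *$Q_j\approx U_j(W)$.*

*Proof.* Call $i$ a reversal of a walk if $x_{i-1}=x_{i+1}$. Let $H_k$ sum the weights of walks of length $k$ that reverse at every interior index. Then $H_0=I$. For odd $k$, $H_k$ is the entrywise $k$th power of $W$, and for even $k\ge2$ it is diagonal with entries $\sum_yW_{xy}^k$.

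For $0\le a<j$, let $\Sigma_a$ sum the walks of length $j$ whose set of reversals is $\{1,\dots,a\}$, and put $\Sigma_{-1}=\Sigma_j=0$. Then $H_kQ_{j-k}=\Sigma_{k-1}+\Sigma_k$, so
$$\sum_{k=0}^j(-1)^kH_kQ_{j-k}=0\qquad(j\ge1).$$
The degree estimate gives $H_2\approx I$. For $k\ge3$, the absolute row sums of $H_k$ are $O(d^{-1/2})$. By induction, $\|Q_j\|=O(1)$ and $Q_j\approx WQ_{j-1}-Q_{j-2}$. ∎

**Lemma 2.** *Fix $j\ge1$.*

*(a) If $d^{4j}=o(N)$, then $U_j(W)\approx d^{-j/2}D_j+F_j$, where $|F_j|_\infty=O(d^{j/2}/N)$.*

*(b) For each $\varepsilon>0$, $|Q_j|_\infty\le N^\varepsilon\min(d^j,N)^{-1/2}$.*

*Proof.* (a) Expand every factor $A_{xy}-p$ in $d^{j/2}Q_j$. Each term containing a factor $p$ has entries at most $p(2d)^{j-1}$ in magnitude, and these terms form $d^{j/2}F_j$. The remaining term $C_j$ counts non-backtracking walks in the background. It suffices to show that $\|C_j-D_j\|=o(d^{j/2})$.

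Call a cycle short if its length is at most $2j$. Two intersecting short cycles form a graph with at most $4j$ edges and more edges than vertices, and the expected number of such subgraphs is $O(d^{4j}/N)$. So the short cycles are disjoint, and by Markov's inequality they cover $n_\circ\le d^{2j+1}$ vertices. Let $A_\circ$ be the adjacency matrix of their union, so that $\|A_\circ\|\le2$.

A non-backtracking walk of length $j$ that uses no edge of a short cycle is a path, and it is the only path of length at most $j$ between its ends. Hence, entrywise,
$$0\le C_j-D_j\le\sum_{i=0}^{j-1}A^iA_\circ A^{j-1-i}.$$
For a unit vector $x$ supported on the short cycles,
$$\|A^ix\|\le3\sqrt d\,\|A^{i-1}x\|+p\sqrt N(2d)^{i-1}\sqrt{n_\circ}.$$
Since $n_\circ d^i=o(N)$ for $i<j$, induction gives $\|A^ix\|=O(d^{i/2})$. Therefore $\|C_j-D_j\|=O(d^{(j-1)/2})$.

(b) Expand $\mathbb E[Q_j(x,y)^{2n}]$ over $2n$-tuples of walks. Only tuples that use every edge at least twice contribute. Suppose their union has $e\le nj$ edges and $e-\gamma$ vertices other than $x,y$.

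Add the walks one at a time, starting from the vertices $x,y$. A walk that brings a new edge brings more new edges than new vertices. Indeed, each new vertex is first entered along a new edge, and the last such vertex is left along a further new edge because the walk cannot backtrack. At most $\gamma$ walks can therefore bring new edges, so $e\le j\gamma$.

There are boundedly many shapes of tuples, and each contributes at most
$$N^{e-\gamma}p^ed^{-nj}\le N^{-\gamma}d^{\,j(\min(\gamma,n)-n)}\le\min(d^j,N)^{-n}.$$
Take $n>1/\varepsilon$, and apply Markov's inequality and a union bound over $x,y$. ∎

Now assume (2), with $\lambda$ of type $(r,c)$. Call a sequence of matrices $X$ *admissible* if $X\succeq0$, $\operatorname{tr}X\le1$, and $w_0|X|_1=O(1)$. Optimizers of (1) are admissible, because $\phi\ge-w_0$ and $\|B\|=O(\sqrt d)$. Since $w_r=w_0d^{r/2}$ is bounded, Lemma 2(a) gives, for admissible $X$,
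$$w_0\langle D_r,X\rangle=w_r\langle U_r(W),X\rangle+o(1).\tag{6}$$

**Lemma 3.** *Every admissible $X$ satisfies*
$$\langle W,X\rangle-w_r|\langle U_r(W),X\rangle|\le\nu_r(c)\operatorname{tr}X+o(1).$$

*Proof.* It suffices to consider subsequences on which the positive measures $g\mapsto\langle g(W),X\rangle$ converge to a measure $\rho$, which is supported on $[-2,2]$.

Fix $j>r$. If $d^{4j}=o(N)$, Lemma 2(a) gives
$$|\langle U_j(W),X\rangle|\le2d^{-j/2}|X|_1+o(1)=O(1/w_j)+o(1)\to0.$$
Otherwise $j>R$, and $d\ge N^{1/(5j)}$ along a further subsequence. As $|X|_1=O(d^{R/2})$, Lemmas 1 and 2(b) bound the same quantity by $O(N^\varepsilon d^{-1/2})+o(1)$, which vanishes for small $\varepsilon$.

Thus $\int U_j\,d\rho=0$ for all $j>r$. Put $f_j=\int U_j\,d\rho$ and $f=\sum_{j\le r}f_jU_j$. The compactly supported measures $\rho$ and $f\mu$ have the same moments, so they coincide, and $f\ge0$ on $[-2,2]$. By (3) and homogeneity, $f_1-c|f_r|\le\nu_r(c)f_0$, which is the claim. ∎

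## Appendix B: Proofs of Theorems 1 and 2

*The polynomial problem.* Let $f\ge0$ on $[-2,2]$ have degree at most $2m+1$, with $f_0=1$. The Gauss rule for $\mu$ at the zeros of $U_{m+1}$ has positive weights, is exact through degree $2m+1$, and has largest node $t_{2m}$. Apply it to $(t_{2m}-x)f+f_{2m+1}U_{m+1}^2$, which has degree at most $2m+1$ and is nonnegative at the nodes. This gives
$$f_1\le t_{2m}+f_{2m+1}.\tag{7}$$
Let $g=U_{m+1}/(x-t_{2m})$. Equality holds for $f\propto g^2$. It also holds for $f\propto(2+x)g^2$, which has $f_{2m+1}>0$. Hence $\nu_{2m}(0)=t_{2m}$, and $\nu_{2m+1}(c)$ equals $t_{2m}$ for $c\ge1$ and exceeds it for $c<1$.

Next, put $\widetilde U=[(m+2)U_{m+2}+(m+3)U_{m+1}]/(x+2)$. This is the orthogonal polynomial of degree $m+1$ for $(2+x)\mu$. The Gauss–Radau rule at $-2$ and the zeros of $\widetilde U$ has positive weights and is exact through degree $2m+2$. Applied to $(t_{2m+1}-x)f$, it gives $f_1\le t_{2m+1}$, with equality for $f\propto(2+x)\widetilde U^2/(x-t_{2m+1})^2$.

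So $\nu_r(0)=t_r$ for all $r$, and restricting to $f_r=0$ gives $\nu_r(c)\ge t_{r-1}$. In both parities, the maximizer found for $c=0$ has $f_r>0$. Any feasible $f$ with $f_r<0$ can be mixed with it so that $f_r$ becomes zero and $f_1$ does not decrease. Hence (3) always has a maximizer with $f_r\ge0$.

*Upper bound in Theorem 1.* Apply (6) and Lemma 3 to an optimizer, using $|X|_1\ge|\langle D_r,X\rangle|$.

*Lower bound in Theorem 1.* Take a maximizer $f$ with $f_r\ge0$, fix $\varepsilon>0$, and set
$$X_0=\frac1N\Big(f(W)+\varepsilon I+f_r\frac{d^{r/2}}N\mathbf 1\mathbf 1^T\Big).\tag{8}$$
For large $N$ this matrix is positive semidefinite. Also $\operatorname{tr}X_0\to1+\varepsilon$ and $\langle W,X_0\rangle\to f_1$.

The absolute row sums of $W$ are at most $3\sqrt d$, so the monomials of degree below $r$ contribute $O(w_{r-1})=o(1)$ to $w_0|X_0|_1$. For the top monomial, expand $d^{r/2}W^r=((A+pI)-p\mathbf 1\mathbf 1^T)^r$. Every word containing $p\mathbf 1\mathbf 1^T$ has all its entries equal to $(1+o(1))d^r/N$, and the signs of these words sum to $-1$. Thus, entrywise,
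$$d^{r/2}W^r+\frac{d^r}N\mathbf 1\mathbf 1^T=(A+pI)^r+o(d^r/N).$$
The entries of $(A+pI)^r$ sum to $(1+o(1))Nd^r$, so $w_0|X_0|_1\le cf_r+o(1)$. Normalize the trace and let $\varepsilon\to0$. ∎

*Theorem 2.* Here $w_0=d^{-s/2}$, so an optimizer has $|X|_1=O(d^{s/2})$. If $s<1/\delta$, Lemmas 1 and 2(b) give $\langle U_j(W),X\rangle\to0$ for all $j>s$. The argument of Lemma 3 then yields $\phi\le t_{\lfloor s\rfloor}+o(1)$. In all cases $\phi\le\|W\|\le2+o(1)$.

Conversely, let $f$ attain $t_k$, and put $X_0=(f(W)+\varepsilon I)/N$. Row sums give $|X_0|_1=O(d^{k/2})$, and also $|X_0|_1\le N\|X_0\|_F=O(\sqrt N)$. The penalty therefore vanishes if $k<s$, and it vanishes for every $k$ if $s>1/\delta$. ∎

## Appendix C: Proof of Theorem 3

*Spheres around the signal.* Let $h=L+r$, so that $2h+1\le4R$. By a first moment bound, with probability $1-O(N_S^2d^{2h+1}/N)$ the background balls of radius $h$ around the signal vertices are disjoint and induce trees.

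For $a\in V_S$ and $j\le h$, let $\Gamma_j(a)$ be the sphere of radius $j$, which has $(1+o(1))d^j$ vertices. Let $Z_j$ be the $N\times N_S$ matrix whose columns are the normalized indicators of these spheres. All columns of $Z_0,\dots,Z_h$ are orthonormal. No background edge lies inside $V_S$, so $B/\sqrt d=W+Z_0\Theta Z_0^T$.

With $Z_{-1}=0$, we have
$$WZ_j\approx Z_{j+1}+Z_{j-1}\qquad(0\le j<h).$$
For $A/\sqrt d$ in place of $W$, this holds column by column, with errors supported on disjoint balls. The centering contributes $O(\sqrt{N_Sd^{j+1}/N})=o(1)$. It follows that $Z_j\approx U_j(W)Z_0$ for $j\le h$. Hence, for $i\le L$ and any fixed polynomial $g$ of degree at most $r$,
$$g(W)Z_i\approx\sum_{j\le h}\Big(\int gU_iU_j\,d\mu\Big)Z_j.\tag{9}$$
Put $Z=[Z_0,\dots,Z_L]$ and $P=ZZ^T$.

*Lower bound.* Let $Y$ maximize (4). Its penalty is bounded, so $ZYZ^T$ has normalized objective $\mathcal C(Y)+o(1)$. The matrix (8) has diagonal entries $O(1/N)$, so the signal changes its objective by $O(N_S/N)$. Thus $\phi\ge\max\{\nu_r(c),\sigma\}-o(1)$.

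*Splitting the linear term.* Let $X$ be admissible with trace 1. Define
$$Y=Z^TXZ,\qquad X'=(I-P)X(I-P).$$
Then $\operatorname{tr}Y+\operatorname{tr}X'=1$. The absolute row and column sums of $P$ are at most 1, so $|X'|_1\le4|X|_1$ and $X'$ is admissible.

For $L<j\le h$ we have $2j>r$, and therefore
$$\|X^{1/2}Z_j\|_F^2=\langle Z_jZ_j^T,X\rangle\le2d^{-j}|X|_1=O(1/w_{2j})\to0.$$
By (9), $(I-P)g(W)P$ is, up to $o(1)$ in norm, a fixed linear combination of the matrices $Z_jZ_i^T$ with $i\le L<j\le h$. The Cauchy–Schwarz inequality now gives
$$\langle g(W),X\rangle=\langle Pg(W)P,X\rangle+\langle g(W),X'\rangle+o(1).\tag{10}$$
Taking $g(x)=x$,
$$\frac{\langle B,X\rangle}{\sqrt d}=\langle\Theta,Y_{00}\rangle+2\sum_{j<L}\operatorname{tr}Y_{j,j+1}+\langle W,X'\rangle+o(1).\tag{11}$$

*Splitting the penalty.* Let $\Omega$ be the union of the balls of radius $L$. A subscript $\Omega$ means that entries outside $\Omega\times\Omega$ are set to zero. The sum of $X$ over $\Gamma_i(a)\times\Gamma_j(a')$ is $(1+o(1))d^{(i+j)/2}Y_{ij}(a,a')$. Since $w_0|X|_1$ is bounded,
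$$w_0|X_\Omega|_1\ge\sum_{i,j\le L}w_{i+j}|Y_{ij}|_1-o(1).\tag{12}$$

To handle the other entries, we show that
$$d^{-r/2}(D_r)_\Omega\approx PU_r(W)P.\tag{13}$$
By (9), the right side is $\approx0$ if $r=2L+1$, and $\approx Z_LZ_L^T$ if $r=2L$. Vertices of $\Omega$ in different balls are at distance greater than $r$, and those in one ball are at distance at most $2L$. This settles odd $r$. If $r=2L$, the pairs at distance $r$ are the pairs in some $\Gamma_L(a)$ that descend from different neighbors of $a$. The excluded pairs form diagonal blocks of size $O(d^{L-1})$, whose norm is $o(d^{r/2})$. This proves (13).

Combining (6), (13), and (10) with $g=U_r$,
$$w_0|X-X_\Omega|_1\ge w_0|\langle D_r,X-X_\Omega\rangle|=w_r|\langle U_r(W),X'\rangle|+o(1).\tag{14}$$
Subtract (12) and (14) from (11), and apply Lemma 3 to $X'$. We obtain
$$\frac{\langle B,X\rangle}{\sqrt d}-w_0|X|_1\le\mathcal C(Y)+\nu_r(c)(1-\operatorname{tr}Y)+o(1).\tag{15}$$
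Finally, $\mathcal C(Y)\le\sigma\operatorname{tr}Y$ by homogeneity. ∎

## Appendix D: Proofs of Theorems 4 and 5

*The value.* Since $N_S\ge(\theta-o(1))\sqrt d$, a cluster of depth $m$ has $w_{2m+1}=O(1)$. Thus $2m+1\le r$ and $m\le L$. The top eigenvalue of $T$ is simple, with a positive unit eigenvector $\psi$. The matrix with blocks $\psi_i\psi_jvv^T$ for $i,j\le m$, and zeros elsewhere, has $\mathcal C\to\tau$. Theorem 3 gives $\phi\ge\max\{\nu,\tau\}-o(1)$.

For the converse, take $Y=Z^T\widehat XZ$ and define two positive semidefinite matrices of order $L+1$ by
$$y_{ij}=v^TY_{ij}v,\qquad z_{ij}=\operatorname{tr}Y_{ij}-y_{ij}.$$
We have $|Y_{jj}|_1\ge\max\{N_Sy_{jj},z_{jj}\}$. The penalty of $Y$ is bounded by (12), so $y_{jj}\to0$ for $j>m$. Let $\bar y$ be the restriction of $y$ to the indices $0,\dots,m$.

Put $c'=c$ if $r=2L$, and $c'=0$ otherwise. In the first case $m<L$, so the blocks $Y_{mm}$ and $Y_{LL}$ are distinct. Dropping the other penalty terms from (4) gives
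$$\mathcal C(Y)\le\langle T,\bar y\rangle+\langle J_L-c'e_Le_L^T,z\rangle+o(1).$$
For a unit vector $\xi$, the polynomial $f=(\sum_{j\le L}\xi_jU_j)^2$ has $f_0=1$, $f_1=\xi^TJ_L\xi$, and $f_{2L}=\xi_L^2$. By (3), $J_L-c'e_Le_L^T\preceq\nu I$. Hence (15) becomes
$$\phi\le\langle T,\bar y\rangle+\nu(1-\operatorname{tr}\bar y)+o(1),\tag{16}$$
which proves $\phi\to\max\{\nu,\tau\}$. If $N_Sw_0\to\infty$, then $y\to0$, and the same argument gives $\phi\to\nu$.

*The threshold.* We have $\nu\ge t_{r-1}\ge t_{2m}=\|J_m\|$. Deleting row and column 0 from $\nu I-T$ therefore leaves a positive definite matrix, empty if $m=0$, with determinant $U_m(\nu)+bU_{m-1}(\nu)$. The full determinant is
$$U_{m+1}(\nu)+bU_m(\nu)-\theta\big(U_m(\nu)+bU_{m-1}(\nu)\big).$$
The Schur complement is thus $\theta_*-\theta$, so $\tau-\nu$ has the sign of $\theta-\theta_*$.

*Identification.* If $\tau<\nu$, then (16) forces $\bar y\to0$, and $y_{00}$ is the sum in the theorem. If $\tau>\nu$, then (16) forces $\bar y\to\psi\psi^T$. The unit vector $u=\sum_{j\le m}\psi_jZ_jv$ then satisfies $u^T\widehat Xu\to1$, so the principal eigenvector of $\widehat X$ is $\pm u+o(1)$ in $L_2$. The entries of $u$ equal $\psi_0/\sqrt{N_S}$ on $V_S$ and are $O(1/\sqrt{dN_S})$ elsewhere. Only $o(N_S)$ entries of the eigenvector can thus have magnitude on the wrong side of $\psi_0/(2\sqrt{N_S})$. This proves Theorem 4. ∎

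*Theorem 5(a).* The type is $(2m+1,1)$, so $\nu=t_{2m}$. The depth is $m$ and the load is $b=\theta/q$. At $t_{2m}$ we have $U_{m+1}=0$, $U_m=1$, and $U_{m-1}=t_{2m}$. So (5) reads $\theta>b/(1+bt_{2m})$, that is, $\theta t_{2m}>1-q$. For $m=q=1$, we have $\tau=\sqrt{1+\theta^2}$.

*Theorem 5(b).* If $q=0$, then $w_{2m+1}=N_Sw_{2m}\cdot\sqrt d/N_S\to0$. In each of the three cases, therefore, either $r\ge2m+2$ or the type is $(2m+1,0)$. Hence $\nu\ge t:=t_{2m+1}$. Lowering $b$ to zero cannot decrease $\tau$, so by the Schur complement computation, separation requires $\theta>U_{m+1}(t)/U_m(t)$. The recurrence and the definition of $t$ give
$$\frac{U_m(t)}{U_{m+1}(t)}=t-\frac{U_{m+2}(t)}{U_{m+1}(t)}=g_m.$$
In the stated range of $\lambda$, the type is $(2m+1,0)$ and $b=0$, so the condition is also sufficient.

For the numerical bound, put $n=m+3$. Then $t\le2\cos(\pi/n)\le2-9/n^2$, so $g_m-3\le1/(n-1)-9/n^2$. This is negative for $n\le7$. For $n\ge8$ it is at most $8/(7n)-9/n^2\le16/441<0.04$.

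*Theorem 5(c).* By (b), only types $(2m+1,c)$ with $c>0$ remain. There a clique has depth $m$ and load $c\theta$.

- If $c<1$, then $\nu>t_{2m}$ while $\tau\le t_{2m}+\theta$, so weak cliques are missed.
- If $c\ge1$ and $m=0$, then $\tau\le0=\nu$.
- If $c\ge1$ and $m\ge1$, the computation in (a) gives the threshold $(1-1/c)/t_{2m}$, which vanishes only at $c=1$. ∎
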